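# The Order of Time-Invariant Polytopic and Interval Observers for Continuous-Time Switched Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the worst-case growth of the order of time-invariant lifted interval observers for continuous-time plants with $n$ states that switch among $M\ge 2$ modes. The active mode is measured, and the closed-loop modes have relative stability margin $\zeta$ in a common norm. For fixed $M$ and small $\zeta$, we construct correct and input-to-state stable polytopic and interval observers of order $n^{\Gamma}$, where
$$\Gamma=\zeta^{-1}\exp\Big(\Theta\big(\sqrt{\ln M\,\ln(1/\zeta)}\big)\Big).$$
For all sufficiently large $n$, an exponent of this form is also necessary: there are quadratically stable plants on which no stable, linear, time-invariant cooperative observer does better. The same bounds hold for the size of common polyhedral Lyapunov norms. The exponent is smaller than the $O(\zeta^{-2})$ given by Euler discretization. It exceeds the $O(\zeta^{-1})$ that suffices in discrete time by more than any power of $\ln(1/\zeta)$.

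## I. Introduction

Interval and polytopic observers provide guaranteed state bounds when only bounds on the noise are known. They are easiest to implement when their coordinates do not change with time, but this may require more states than the plant has. For switched and parameter-varying plants, one set of coordinates must serve every mode. We ask how many coordinates this takes.

*Literature Review.* Complex eigenvalues can rule out square time-invariant transformations to cooperative form, which led to time-varying designs [2]. Internally positive realizations offer another route [3]. Zhu, Pati and Yong [1] showed that every detectable linear time-invariant system has a time-invariant observer. They use a non-square transformation $PA=QP$ with $\mu_\infty(Q)<0$, taken from the theory of polyhedral Lyapunov functions [4]. In continuous time (CT), it has $O(n/\zeta)$ rows when all damping ratios are at least $\zeta$. The construction uses the Jordan form of a single matrix, and switched systems are left open in [1].

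For a stable switched system, a common $P$ exists by the converse theorem of Molchanov and Pyatnitskiy [5]. Its size cannot be bounded in terms of $n$ and $M$ alone, in discrete time (DT) [6] or in CT [7]. Given a margin, one can approximate an invariant convex body by a polytope [8], [9], but for small margins the resulting bounds are exponential in $n$. One can also generate a polytope from matrix products [10], after discretizing in the CT case [11]. Counting those products gives $n^{O(1/\zeta)}$ in DT but only $n^{O(1/\zeta^2)}$ in CT (Remark 1). We know of no earlier matching bounds in CT.

*Contributions.* For fixed $M\ge2$ and small $\zeta$, we prove two complementary results.

First, we construct a common transformation with exponent $\zeta^{-1-o(1)}$ (Theorem 1) and the corresponding observers (Theorem 2). The construction merges switching histories that contain each short subword equally often.

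Second, we show that for large $n$ both the factor $\zeta^{-1}$ and the subpolynomial correction are necessary (Theorem 3). This holds for all stable linear time-invariant cooperative observers, whether or not they come from a transformation. The correction is caused by fast switching, which leaves distinguishable traces in high-order Lie brackets.

Several tools are borrowed. Subword counts are a discrete form of Chen's iterated integrals [12], and the scale $\exp(\sqrt{\log})$ also appears in reconstructing words from such counts [13]. Step 1 of the Appendix uses the Mal'cev and Neumann–Taylor words [14]. The clock in Step 3 follows an idea from autonomous quantum control [15]. Lemma 2 is modeled on the discrepancy method of communication complexity.

## II. Preliminaries

*Notation.* We write $\|\cdot\|_2$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. A norm $\|\cdot\|$ on $\mathbb R^n$ induces an operator norm and a dual norm $\|\cdot\|_*$ on row vectors. The entrywise absolute value of $Q$ is $|Q|$, and $\mu_\infty(Q)=\max_i(Q_{ii}+\sum_{j\ne i}|Q_{ij}|)$. The matrix $Q^\downarrow\geq0$ collects the moduli of the negative off-diagonal entries of $Q$, and $Q^\uparrow=Q+Q^\downarrow$. Thus $Q^\uparrow$ is Metzler, i.e., its off-diagonal entries are nonnegative.

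A *signal* $\sigma$ is a piecewise constant choice of mode over a finite duration $|\sigma|\ge0$. Its transition matrix for a family $\mathcal A=(A_1,\dots,A_M)$ is $\Phi_{\mathcal A}(\sigma)$. For a word $u=u_1\cdots u_j$ over $\{1,\dots,M\}$, we put $|u|=j$ and $A_u=A_{u_1}\cdots A_{u_j}$. The number of occurrences of $u$ as a not necessarily contiguous subword of $w$ is $\binom wu$. Throughout,
$$\Lambda=\sqrt{\ln M\,\ln(1/\zeta)}.$$

We use Markov's inequality [16]: a polynomial $f$ of degree at most $\nu$ on an interval of length $a$ satisfies $\max|f'|\le(2\nu^2/a)\max|f|$.

**Definition 1 (Margin).** The family $\mathcal A$ has *relative margin* $\zeta\in(0,1]$ if, after a rescaling of time, some norm satisfies
$$\|A_i\|\le1,\qquad \|e^{tA_i}\|\le e^{-\zeta t}\qquad(t\ge0,\ 1\le i\le M).\tag{1}$$

**Definition 2 (Lifting).** A *lifting of order $m$* consists of $P\in\mathbb R^{m\times n}$ of rank $n$ and matrices $Q_i$ with $PA_i=Q_iP$ and $\mu_\infty(Q_i)<0$ for all $i$.

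Such $Q_i$ exist exactly when the norm $\|Px\|_\infty$ is a common Lyapunov function with a positive decay rate [5].

**Definition 3 (Cooperative Realization).** A *cooperative realization of order $m$* consists of a family $\mathcal G$ of Metzler matrices $G_i\in\mathbb R^{m\times m}$ and real matrices $R,E$ such that
$$\Phi_{\mathcal A}(\sigma)=R\,\Phi_{\mathcal G}(\sigma)E\ \text{ for all }\sigma,\qquad \sup_\sigma\|\Phi_{\mathcal G}(\sigma)\|_2<\infty .$$

A lifting of order $m$ gives a cooperative realization of order $2m$:
$$G_i=\begin{bmatrix}Q_i^\uparrow&Q_i^\downarrow\\Q_i^\downarrow&Q_i^\uparrow\end{bmatrix},\qquad E=\begin{bmatrix}P\\-P\end{bmatrix},\qquad R=\begin{bmatrix}P^\dagger&0\end{bmatrix}.\tag{2}$$

Every family that is exponentially stable under arbitrary switching has a margin, and overshoot affects it only logarithmically.

**Lemma 1.** If $\|A_i\|_2\le1$ and $\|\Phi_{\mathcal A}(\sigma)\|_2\le c\,e^{-\lambda|\sigma|}$ for all $\sigma$, with $\lambda>0$, then $\mathcal A$ has relative margin $\lambda/(24\nu)$, where $\nu=\lceil\log_2(2c)\rceil$.

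*Proof.* The norm $\|x\|=\sup_\sigma e^{\lambda|\sigma|}\|\Phi_{\mathcal A}(\sigma)x\|_2$ satisfies $\|e^{tA_i}\|\le e^{-\lambda t}$ and $\|A_i^j\|\le c$. On $[0,\nu/6]$, the degree-$\nu$ Taylor polynomial of $e^{tA_i}$ has error at most $c\sum_{j>\nu}(e/6)^j\le1$, so its norm is at most $2$. Markov's inequality, applied to linear functionals of this polynomial, gives $\|A_i\|\le24\nu$. ∎

## III. Problem Formulation

Consider the plant
$$\dot x_t=F(\theta_t)x_t+Bu_t+Ww_t,\qquad y_t=Cx_t+Vv_t,\tag{3}$$
where $F(\theta)=\sum_{i=1}^M\theta_iF_i$. The measured parameter $\theta_t$ varies arbitrarily in the unit simplex, and a switched system is the case in which it takes vertex values. The input $u_t$ is known, while $x_0,w_t,v_t$ lie in known boxes $\mathcal X_0,\mathcal W,\mathcal V$.

As in [1], the gains are chosen first. We put $L(\theta)=\sum_i\theta_iL_i$ and assume that the closed-loop matrices $A_i=F_i-L_iC$ satisfy (1).

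**Problem 1.** In terms of $n$, $M$ and $\zeta$:

(i) design correct and input-to-state stable (ISS) polytopic and interval observers for (3) that use a time-invariant transformation of small order;

(ii) find the order that is unavoidable in the worst case.

## IV. Proposed Observers and Their Order

### A. Common Non-Square Transformation

**Theorem 1.** Let $n,M\ge2$ and assume (1). For every integer $k\ge1$, there is a lifting with $\mu_\infty(Q_i)\le-\zeta/8$ whose order satisfies
$$\frac{\ln m}{\ln n}\le\frac{35\,kM^k}{\zeta}\Big(\frac{16}{\zeta}\Big)^{1/k}\ln\frac6\zeta.\tag{4}$$
The rows of $P$ have dual norm at most one and include the rows $e_j^\top/\|e_j^\top\|_*$. In particular, $m\le n^{e^{3\Lambda}/\zeta}$ whenever $\zeta$ is sufficiently small in terms of $M$.

*Proof.* Put
$$\eta=\frac\zeta4,\quad \epsilon=\frac{\zeta\eta}8,\quad \ell=\Big(\frac{\zeta}{16}\Big)^{1/k},\quad J=\Big\lceil\frac\ell\eta\Big\rceil,\quad\gamma=(1-\epsilon)^J.$$
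Then $J\le5/\zeta$, so $\gamma(1-2\epsilon)^J\ge1-3\epsilon J\ge\frac12$. By (1),
$$\|I+\eta A_i\|\le e^{-\zeta\eta}+\eta^2\le1-4\epsilon.\tag{5}$$

For $|w|\le J$, define the truncated and rescaled Euler product
$$T_w=(1-2\epsilon)^{-|w|}\sum_{|u|\le k}\eta^{|u|}\binom wuA_u .$$
An occurrence of a subword in $wi$ either avoids the last letter or ends there. Hence, for $|w|<J$,
$$T_w(I+\eta A_i)=(1-2\epsilon)T_{wi}+\sum_{|u|=k}c_{w,u}\,\gamma A_{ui},\qquad c_{w,u}=\frac{\eta^{k+1}\binom wu}{\gamma(1-2\epsilon)^{|w|}}.\tag{6}$$
Since $\sum_{|u|=k}\binom wu\le|w|^k$ and $\eta|w|\le\ell$, we have $\sum_uc_{w,u}\le2\eta\ell^k=\epsilon$. The coefficients on the right of (6) are therefore nonnegative and sum to at most $1-\epsilon$.

We claim that $\|T_w\|\le(1-\epsilon)^{|w|}$. This holds for the empty word. If it holds for $w$, then (5) and (6) give
$$(1-2\epsilon)\|T_{wi}\|\le(1-4\epsilon)(1-\epsilon)^{|w|}+\epsilon\gamma\le(1-3\epsilon)(1-\epsilon)^{|w|},$$
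which proves it for $wi$.

Define the sets of matrices
$$\mathcal T=\{T_w:|w|<J\},\qquad\mathcal N=\{T_w:|w|=J\}\cup\{\gamma A_u:|u|=k+1\}.$$
Every element of $\mathcal N$ has norm at most $\gamma$. The matrix $T_w$ depends only on the counts $\binom wu$ with $1\le|u|\le k$. There are at most $2M^k$ such counts, each in $\{0,\dots,J^k\}$. Both sets therefore have at most $N=(6/\zeta)^{3kM^k}$ elements.

By Auerbach's lemma, there are rows $b_1,\dots,b_n$ of dual norm one such that every row $p$ equals $\sum_jc_jb_j$ with $|c_j|\le\|p\|_*$. Let $\mathcal B$ consist of these rows and the $n$ normalized coordinate rows. Put $g=\lceil8\ln n/(\zeta\ell)\rceil$, so that $\gamma^g\le1/n$. Take as rows of $P$ all products
$$bN_1\cdots N_jT,\qquad b\in\mathcal B,\quad 0\le j<g,\quad N_1,\dots,N_j\in\mathcal N,\quad T\in\mathcal T.$$
They have dual norm at most one. They include $\mathcal B$ because $I\in\mathcal T$, so $P$ has rank $n$.

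Multiply one of these rows by $I+\eta A_i$ and apply (6). Each resulting vector is either a row of $P$ or has the form $bN_1\cdots N_g$. In the second case its dual norm is at most $1/n$, so it is a combination of $b_1,\dots,b_n$ with absolute coefficient sum at most one. Thus $P(I+\eta A_i)=\widehat Q_iP$ with $\|\widehat Q_i\|_\infty\le1-\epsilon$. The matrices $Q_i=(\widehat Q_i-I)/\eta$ satisfy $PA_i=Q_iP$ and $\mu_\infty(Q_i)\le-\zeta/8$.

Finally, $m\le2nN^{g+1}$ and $g+1\le11\ln n/(\zeta\ell)$, which give (4). For $k=\lceil\sqrt{\ln(1/\zeta)/\ln M}\rceil$, we have $M^k\le Me^\Lambda$ and $\zeta^{-1/k}\le e^\Lambda$. The right side of (4) is then at most $\zeta^{-1}e^{(2+o(1))\Lambda}$ as $\zeta\to0$. ∎

**Remark 1.** For a DT family with $\|A_i\|\le e^{-\zeta}$, no merging is needed. By the same closing argument, the rows $e^{\zeta|w|/2}b_jA_w$ with $|w|<\lceil2\zeta^{-1}\ln n\rceil$ give $\|Q_i\|_\infty<1$ with $m\le n^{O(\ln M/\zeta)}$. The Euler steps in (5) are only guaranteed a margin of order $\zeta^2$, so applying this to them gives the exponent $O(\ln M/\zeta^2)$.

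### B. Polytopic and Interval Observer Design

We apply the embedding of [1] to $z_t=Px_t$. Put $Q^{\uparrow}(\theta)=\sum_i\theta_iQ_i^{\uparrow}$, and define $Q^\downarrow(\theta)$ in the same way. Let $\underline d(\theta)$ and $\overline d(\theta)$ be the entrywise minimum and maximum of $Pd$ over $d\in\mathcal D(\theta)=W\mathcal W-L(\theta)V\mathcal V$. Let $\underline z_0,\overline z_0$ be those of $Px$ over $\mathcal X_0$. The observer is
$$\begin{aligned}\dot{\overline z}_t&=Q^\uparrow(\theta_t)\overline z_t-Q^\downarrow(\theta_t)\underline z_t+P\big(Bu_t+L(\theta_t)y_t\big)+\overline d(\theta_t),\\ \dot{\underline z}_t&=Q^\uparrow(\theta_t)\underline z_t-Q^\downarrow(\theta_t)\overline z_t+P\big(Bu_t+L(\theta_t)y_t\big)+\underline d(\theta_t).\end{aligned}\tag{7}$$
Its polytopic estimate is $\hat X_t=\{x:\underline z_t\le Px\le\overline z_t\}$. The coordinate rows of $P$ give the interval estimate.

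**Theorem 2 (Correctness and ISS).** Assume (1) and take $P,Q_i$ from Theorem 1. Then $x_t\in\hat X_t$ for all $t\ge0$. With diameters measured in the norm of (1),
$$\|\overline z_t-\underline z_t\|_\infty\le e^{-\zeta t/8}\operatorname{diam}\mathcal X_0+\frac8\zeta\max_\theta\operatorname{diam}\mathcal D(\theta).\tag{8}$$
The interval for the $j$-th state has width at most $\|e_j^\top\|_*$ times this bound.

*Proof.* The vector $(\overline z-z,\,z-\underline z)$ obeys a linear system with the Metzler matrix $\sum_i\theta_iG_i$, where $G_i$ is given by (2). Its input and initial value are nonnegative, so it stays nonnegative.

The width $\varepsilon=\overline z-\underline z$ obeys $\dot\varepsilon=\sum_i\theta_i(Q_i^\uparrow+Q_i^\downarrow)\varepsilon+\overline d-\underline d$, and $\mu_\infty(Q_i^\uparrow+Q_i^\downarrow)=\mu_\infty(Q_i)\le-\zeta/8$. The rows of $P$ have dual norm at most one, so the two diameters bound $\|\varepsilon_0\|_\infty$ and $\|\overline d-\underline d\|_\infty$. Convexity of $\mu_\infty$ and Grönwall's inequality give (8). ∎

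Thus (8) reproduces the bound supplied by the Lyapunov norm, with $\zeta/8$ in place of $\zeta$ and no dimension-dependent loss.

### C. Lower Bound for Linear Cooperative Observers

Call an interval observer *linear cooperative* if it has the following properties.

- In mode $i$, its state obeys $\dot\xi=G_i\xi$ plus terms linear in $u$, $y$ and the noise bounds. The $G_i$ are constant Metzler matrices whose transition matrices are uniformly bounded.
- Its initial state is linear in the bounds $(\underline x_0,\overline x_0)$, and its upper estimate is $\overline x_t=R\xi_t$.
- It is correct for all initial and noise boxes.

Observer (7), with state $(\overline z,-\underline z)$, is an example.

Suppose $C=0$, so that $A_i=F_i$ for any gains. Set the input and noise bounds to zero and take $\underline x_0=\overline x_0=x_0$. Then $\xi_0=Ex_0$ for some $E$, and correctness gives $R\Phi_{\mathcal G}(\sigma)Ex_0\ge\Phi_{\mathcal A}(\sigma)x_0$. Replacing $x_0$ by $-x_0$ gives equality. Every linear cooperative observer for such a plant is therefore a cooperative realization.

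**Theorem 3 (Necessary Order).** Let $M\ge2$, let $\zeta$ be sufficiently small in terms of $M$, and let $n$ be sufficiently large in terms of $M$ and $\zeta$. There are $A_1,\dots,A_M\in\mathbb R^{n\times n}$ with
$$\|A_i\|_2\le1,\qquad A_i+A_i^\top\preceq-2\zeta I,\tag{9}$$
for which every cooperative realization has order at least $n^{e^{\Lambda/3}/\zeta}$.

The proof uses two lemmas. Let $\mathcal K(\mathcal A)$ be the set of finite sums $\sum_jc_j\Phi_{\mathcal A}(\sigma_j)$ with $\sum_j|c_j|\le1$. This set is closed under multiplication.

**Lemma 2.** Let finitely many matrices $X_\omega\in\mathcal K(\mathcal A)$ satisfy $X_\omega\jmath=\jmath Y_\omega$, where $\jmath$ has orthonormal columns. Let $\omega$ be uniformly distributed and $p>1$. Suppose that all singular values of all $Y_\omega$ are at least $\alpha$, and that
$$\big(\mathbb E|u^\top Y_\omega v|^p\big)^{1/p}\le\beta\quad\text{for all Euclidean unit vectors }u,v.$$
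Then every cooperative realization has order $m\ge(\alpha^2/\beta)^p$.

*Proof.* Let $c$ bound the entries of all $\Phi_{\mathcal G}(\sigma)$. Define $G_\omega$ by replacing $\Phi_{\mathcal A}$ with $\Phi_{\mathcal G}$ in a sum representing $X_\omega$. Since $\Phi_{\mathcal G}(\sigma)\ge0$, every product of the matrices $|G_\omega|$ has entries at most $c$.

Let $\bar g_{ab}$ and $\hat g_{ab}$ be the mean and the maximum of $|G_\omega(a,b)|$ over $\omega$. For paths $(a_0,\dots,a_t)$ in $\{1,\dots,m\}$,
$$\prod_{j=1}^t\hat g_{a_ja_{j-1}}\le c,\qquad\sum_{\text{paths}}\ \prod_{j=1}^t\bar g_{a_ja_{j-1}}\le m^2c.\tag{10}$$
The first bound follows by choosing a maximizing $\omega$ at each step. The second follows by averaging over independent choices.

Let $r_a$ be the columns of $\jmath^\top R$ and $s_a^\top$ the rows of $E\jmath$. Then
$$Y_{\omega_t}\cdots Y_{\omega_1}=\sum_{\text{paths}}\Big(\prod_jG_{\omega_j}(a_j,a_{j-1})\Big)r_{a_t}s_{a_0}^\top.$$
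Take the Frobenius inner product with the left side and average over independent $\omega_j$. With $\bar Y_{ab}=\mathbb E[G_\omega(a,b)Y_\omega]$, we obtain
$$\alpha^{2t}\le\sum_{\text{paths}}r_{a_t}^\top\bar Y_{a_ta_{t-1}}\cdots\bar Y_{a_1a_0}s_{a_0}.$$
Hölder's inequality gives $\|\bar Y_{ab}\|_2\le\beta\,\hat g_{ab}^{1/p}\bar g_{ab}^{1-1/p}$. Now use (10), and apply Hölder's inequality again over the $m^{t+1}$ paths. This yields $\alpha^{2t}\le c'\beta^tm^{t/p}$, with $c'$ independent of $t$. Take $t$-th roots and let $t\to\infty$. ∎

**Lemma 3.** Let $M\ge2$ and let $\zeta$ be sufficiently small. There is $p\ge e^{0.4\Lambda}/(200\zeta)$ with the following property. For every sufficiently large integer $r$, some family of $M$ matrices of dimension at most $2^{129r}$ satisfies (9) and the hypotheses of Lemma 2 with $\alpha=2^{-21r}$ and $\beta=2^{-43r}$.

Lemma 3 is proved in the Appendix.

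*Proof of Theorem 3.* Take $r=\lfloor(\log_2n)/129\rfloor$ and pad the family of Lemma 3 to dimension $n$ with a block $-\zeta I$. A realization of the padded family gives one of the original family with the same order. By Lemma 2, $m\ge2^{rp}\ge n^{p/130}$ for large $n$. Finally, $p/130\ge e^{\Lambda/3}/\zeta$ for small $\zeta$. ∎

Since (9) implies (1), Theorems 1 and 3 combine with (2) as follows.

**Corollary 1.** Let $m_{\rm lift}$ and $m_{\rm coop}$ be the least orders of a lifting and of a cooperative realization, maximized over all $n$-dimensional families with $M$ modes and relative margin $\zeta$. For $M,\zeta,n$ as in Theorem 3,
$$n^{e^{\Lambda/3}/\zeta}\le m_{\rm coop}\le2m_{\rm lift}\le2n^{e^{3\Lambda}/\zeta}.$$

## V. Illustrative Examples

### A. Merging Switching Histories

Let $M=k=2$. The words $1221$ and $2112$ contain every word of length at most two equally often, so $T_{1221}=T_{2112}$ for any $A_1,A_2$. In general, $T_w$ is determined by the numbers of occurrences of the words $1$, $2$ and $12$. Hence $O(J^4)$ matrices replace about $2^J$ Euler products. This already lowers the exponent from $O(\zeta^{-2})$ to $O(\zeta^{-3/2}\ln(1/\zeta))$.

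### B. One Mode, Sampled Switching and Free Switching

Take the pair $A_1,A_2$ from Theorem 3. Each matrix alone has a lifting of order $O(n/\zeta)$ by [1]. The sampled system with modes $e^{A_1},e^{A_2}$ has one of order $n^{O(1/\zeta)}$ by Remark 1. Under free CT switching, no bound $n^{\zeta^{-1}\ln^c(1/\zeta)}$ with fixed $c$ holds for these pairs as $\zeta\to0$.

## VI. Conclusion and Future Work

For a fixed number of modes and a fixed relative margin, time-invariant polytopic and interval observers have order polynomial in the state dimension. For small margins, the worst-case exponent is $\zeta^{-1}e^{\Theta(\Lambda)}$. Non-square transformations attain this form, and no linear cooperative observer improves on it.

The result is asymptotic. The constants $1/3$ and $3$ do not match, and the lower bound needs very large $n$. It does not cover non-cooperative, nonlinear or time-varying observers. Indeed, under (9), a ball around a simulated trajectory gives an enclosure with $n+1$ states. Finding the sharp constant in front of $\Lambda$, and identifying structured plants with much smaller liftings, remain open.

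## Appendix

This appendix proves Lemma 3. Here $M$ is fixed, and symbols local to earlier sections are reused.

We use the following greedy bound twice. Over an alphabet of size $a\ge16$, there are at least $a^{t/4}$ words of length $t$ that pairwise differ in at least $t/2$ positions. Indeed, each chosen word excludes at most $2^ta^{t/2}$ words. We call such a set a *code*.

### Step 1: Many words with different expansions

For noncommuting variables $X_1,\dots,X_M$, put $g(w)=e^{X_{w_1}}\cdots e^{X_{w_{|w|}}}$. Say that a pair of words $(u,v)$ has *degree-$j$ term* $\phi$ if $\phi$ is homogeneous of degree $j$ and $g(u)-g(v)=\phi+{}$(higher degrees). The pair $(a,\emptyset)$, for a letter $a$, has degree-one term $X_a$.

Given such a pair, put $\Delta=g(u)-g(v)$. For each letter $a$,
$$g(uav)-g(vau)=\Delta\,g(a)g(v)-g(v)g(a)\,\Delta .$$
Hence $(uav,vau)$ has degree-$(j+1)$ term $[\phi,\,X_a+\sum_lX_{v_l}]$. For fixed $v$, the $M$ elements $X_a+\sum_lX_{v_l}$ form a basis of the span of the variables, since their coefficient determinant is $1+|v|$.

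By induction, the degree-$k$ terms produced in this way have integer coefficients and span all left-normed brackets of degree $k$. These brackets span the degree-$k$ part of the free Lie algebra. By Witt's formula [17], its dimension $D$ is asymptotic to $M^k/k$. Thus $M^k/(2k)\le D\le M^k$ for large $k$. For $k\ge2$, the two words of each pair have equal length, less than $2^k$.

Choose $D$ pairs $(u_l^0,u_l^1)$ with independent degree-$k$ terms $\phi_l$. For $b\in\{0,1\}^D$, let $w_b=u_1^{b_1}\cdots u_D^{b_D}$. These words have a common length $\ell\le(2M)^k$. By telescoping, the degree-$k$ part of $g(w_b)-g(w_{b'})$ is $\sum_l(b_l'-b_l)\phi_l$. For $b\ne b'$, some monomial $X_z$ with $|z|=k$ therefore has a nonzero integer coefficient.

### Step 2: Many distinguishable rotations in unit time

Take an orthonormal basis $e_z$ indexed by the words of length at most $k$. Define $J_ae_z=e_{az}$ for $|z|<k$, and $J_ae_z=0$ otherwise. Let $O_b(\lambda)$ be the value of $g(w_b)$ at $X_a=\lambda(J_a-J_a^\top)/(4\ell)$.

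For $b\ne b'$ and $z$ as in Step 1, write
$$f(\lambda)=e_z^\top\big(O_b(\lambda)-O_{b'}(\lambda)\big)e_\emptyset=\sum_{j\ge1}f_j\lambda^j.$$
Then $|f_j|\le1/j!$. Moreover $|f_k|\ge(4\ell)^{-k}$, because $X_z$ is the only monomial of degree $k$ that connects $e_\emptyset$ to $e_z$.

Let $\tilde f$ be the Taylor polynomial of degree $\nu=k^2$. Applying Markov's inequality $k$ times gives $\max_{[-1,1]}|\tilde f|\ge(4\ell\nu^2)^{-k}$. One more application shows that at least half of this maximum is attained on the grid $\nu^{-2}\mathbb Z\cap[-1,1]$. At some grid point, as $k\to\infty$,
$$|f(\lambda)|\ge\tfrac12(4\ell\nu^2)^{-k}-1/\nu!\ge\exp\big(-(1+o(1))k^2\ln(2M)\big).$$

Let $K_a$ be the direct sum of $\lambda(J_a-J_a^\top)/4$ over the grid, padded with zeros so that its dimension $d=e^{O(k)}$ is a power of two. The $K_a$ are skew-symmetric, with $\|K_a\|_2\le\frac12$. Playing $w_b$ from right to left, for time $1/\ell$ per letter, gives a signal of duration one. Its transition matrix $O_b$ is orthogonal.

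We have $\|O_b-O_{b'}\|_2\le1$ and $\operatorname{tr}(O_b^\top O_{b'})=d-\frac12\|O_b-O_{b'}\|_F^2$. Hence, for $b\neq b'$,
$$0\le\tfrac1d\operatorname{tr}(O_b^\top O_{b'})\le1-\delta,\qquad\delta=\exp\big(-(2+o(1))k^2\ln(2M)\big).\tag{11}$$

### Step 3: Chaining unit intervals with a clock

In this step, $o(\cdot)$ refers to $\zeta\to0$. Choose
$$k=\Big\lfloor0.9\sqrt{\frac{\ln(1/\zeta)}{2\ln(2M)}}\Big\rfloor,\qquad s=\Big\lfloor\frac1{\zeta\ln^2(1/\zeta)}\Big\rfloor,\qquad h=d^s.$$
Then $\delta s\to\infty$. Also $\ln D\ge(0.45-o(1))\Lambda$, because $\ln(2M)\le2\ln M$. Take a code of length $s$ over $\{0,1\}^D$. For small $\zeta$, its size $N$ satisfies
$$\log_2N\ge Ds/4\ge e^{0.4\Lambda}/\zeta.\tag{12}$$

A codeword $\gamma$ defines a signal of duration $5s$. On $[5l-5,5l]$, it plays mode 2 for two time units, then the signal of Step 2 for $\gamma_l$, then mode 1 for two time units.

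Define $5s$-periodic matrices $K_i(\tau)$ on $\mathbb R^h=(\mathbb R^d)^{\otimes s}$. The matrix $K_i(\tau)$ acts as $K_i$ on the $l$-th factor when
$$\tau\in[5l-4,5l+1)\ \text{ if } i=1,\qquad\tau\in[5l-6,5l-1)\ \text{ if } i\ge2.$$
Whenever mode $i$ is active at time $t$, the function $K_i(\cdot)$ is constant on $(t-1,t+1)$. The time-varying system $\dot x=K_{\sigma_t}(t)x$ has transition matrix
$$\widehat V_\gamma=\bigotimes_{l=1}^se^{2K_1}O_{\gamma_l}e^{2K_2}.$$
By (11), distinct codewords satisfy $|\operatorname{tr}(\widehat V_\gamma^\top\widehat V_{\gamma'})|\le he^{-\delta s/2}=o(h)$.

We now remove the time dependence. Put $c=\lceil2\ln s\rceil$. Let $\mathcal H$ be the finite-dimensional space of $\mathbb R^h$-valued trigonometric polynomials with period $5s$ and angular frequencies at most $2\pi c$, with the $L^2$ inner product over one period. Let $\Pi$ be the orthogonal projection onto $\mathcal H$. The operators $\widehat S_i=-\partial_\tau+\Pi K_i(\cdot)$ on $\mathcal H$ are skew-symmetric and have norm at most $7c$.

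Consider the Dirichlet kernel
$$\frac1{10s+1}\sum_{|j|\le5s}\cos\frac{2\pi j\tau}{5s}.$$
It equals one at zero, has modulus at most one, and has slope at most $2\pi$. For $1\le|\tau|\le5s/2$, its modulus is at most $\frac14$. Its $c$-th power has squared $L^2$ norm at least $1/(8\pi c)$. Let $\chi$ be this power, normalized in $L^2$. The norm of $\chi$ outside $(-1,1)$ is at most $4^{-c}\sqrt{40\pi cs}=o(1/s)$.

Let $x(t)$ be a unit solution of the time-varying system and put $\xi(t)=\chi(\cdot-t)x(t)$. Then
$$\dot\xi-\widehat S_{\sigma_t}\xi=\Pi\Big[\chi(\cdot-t)\big(K_{\sigma_t}(t)-K_{\sigma_t}(\cdot)\big)x(t)\Big].$$
The bracket vanishes on $(t-1,t+1)$, so its norm is $o(1/s)$. Define the isometry $\iota x=\chi x$. By variation of constants, the transition matrix $\Phi$ of $(\widehat S_i)$ satisfies $\|\iota^\top\Phi\iota-\widehat V_\gamma\|_2=o(1)$, uniformly in $\gamma$.

Divide the generators by $14c$ and stretch the signals by the same factor. The resulting signals $\sigma_\gamma$ have duration $T=70cs=o(1/\zeta)$. Round the rotation frequencies of each generator toward zero to multiples of $2\pi\zeta$. This changes the transition matrices by at most $2\pi\zeta T=o(1)$.

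Call the final family $\mathcal S=(S_i)$, and put $V_\gamma=\iota^\top\Phi_{\mathcal S}(\sigma_\gamma)\iota$ and $\epsilon=2^{-128}$. For small $\zeta$, we have obtained the following.

- The $S_i$ are skew-symmetric, $\|S_i\|_2\le\frac12$, $e^{S_i/\zeta}=I$, and $\zeta T\le\epsilon$.
- All singular values of $V_\gamma$ lie in $[\frac12,1]$.
- For $\gamma\ne\gamma'$, $|\operatorname{tr}(V_\gamma^\top V_{\gamma'})|\le\epsilon h$.

These objects, and $\zeta$, are fixed from now on.

### Step 4: Compression by random rotations

Let $B_\rho$ be fixed $q\times q$ matrices and let $U_\rho$ be independent Haar orthogonal matrices. We claim that
$$\Big\|\sum_\rho U_\rho B_\rho\Big\|_2\le8\Big(\sum_\rho\|B_\rho\|_2^2\Big)^{1/2}\tag{13}$$
fails with probability at most $e^{-3q}$.

Normalize the sum on the right to one. A coordinate $y$ of a uniform unit vector satisfies $\mathbb Ee^{\lambda y}\le e^{\lambda^2/(2q)}$. For fixed unit $u,v$, the variable $u^\top\sum_\rho U_\rho B_\rho v$ therefore exceeds $4$ with probability at most $e^{-8q}$. The sphere has a $\frac14$-net of size at most $9^q$, and a spectral norm is at most twice the maximum of the bilinear form on that net [18]. A union bound proves the claim.

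For large $r$, take a code $\mathcal C$ of length $r$ whose letters are the $N$ codewords of Step 3. Thus $N^{r/4}\le|\mathcal C|\le N^r$. Put $\kappa=2^{64r}$ and $q=\kappa^2$. Let $H$ be an orthogonal $h\times h$ matrix with entries $\pm h^{-1/2}$, which exists because $h$ is a power of two.

For orthogonal $q\times q$ matrices $U_{j,\rho}$ still to be chosen, let $\mathbf U_j=\sum_{\rho=1}^he_\rho e_\rho^\top\otimes U_{j,\rho}$. For $\omega\in\mathcal C$, define
$$\Theta_l=\mathbf U_{2l}(H\otimes I)\mathbf U_{2l-1},\qquad Z_\omega=\Theta_r(V_{\omega_r}\otimes I)\cdots\Theta_1(V_{\omega_1}\otimes I).$$
The singular values of $Z_\omega$ lie in $[2^{-r},1]$. Expanding over $\rho=(\rho_0,\dots,\rho_{2r})$ gives
$$Z_\omega=\sum_\rho a_\omega(\rho)\,e_{\rho_{2r}}e_{\rho_0}^\top\otimes U_{2r,\rho_{2r}}\cdots U_{1,\rho_1},$$
where
$$a_\omega(\rho)=\prod_{l=1}^rH(\rho_{2l},\rho_{2l-1})\,V_{\omega_l}(\rho_{2l-1},\rho_{2l-2}).$$
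Every squared entry of $H$ equals $1/h$, so
$$\langle a_\omega,a_{\omega'}\rangle=h\prod_{l=1}^r\tfrac1h\operatorname{tr}(V_{\omega_l}^\top V_{\omega_l'}).$$
This is at most $h$ for $\omega=\omega'$. Otherwise its modulus is at most $h\epsilon^{r/2}=h/\kappa$. Every signed sum $a=\sum\pm a_\omega$ over $\kappa$ distinct codewords therefore satisfies $\|a\|_2^2\le2h\kappa$.

Choose the matrices $U_{j,\cdot}$ successively for $j=1,\dots,2r$. At level $j$, require (13) for the outer sum in
$$\sum_{\rho_j}U_{j,\rho_j}\Big(\sum_{\rho_1,\dots,\rho_{j-1}}a(\rho)\,U_{j-1,\rho_{j-1}}\cdots U_{1,\rho_1}\Big),$$
for every such $a$ and every value of the remaining indices. For large $r$, the number of requirements is at most $h^{2r+1}(2N^r)^\kappa\le e^q$, so they can all be met.

The norm of a block matrix is at most the root of the sum of the squared norms of its blocks. Iterating (13) thus gives
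$$\Big\|\sum\pm Z_\omega\Big\|_2\le8^{2r}\sqrt{2h\kappa}$$
for every signed sum over $\kappa$ distinct codewords. Consequently, for any unit $u,v$, fewer than $\kappa$ codewords have $|u^\top Z_\omega v|>8^{2r}\sqrt{2h/\kappa}=\sqrt{2h}\,2^{-26r}$.

Put $p=(\log_2N)/200$. By (12), it has the size required in Lemma 3, and $p\ge3$ for small $\zeta$. For $\omega$ uniform on $\mathcal C$,
$$\big(\mathbb E|u^\top Z_\omega v|^p\big)^{1/p}\le\sqrt{2h}\,2^{-26r}+(\kappa N^{-r/4})^{1/p}\le(\sqrt{2h}+1)2^{-26r}.\tag{14}$$

### Step 5: Construct the family $\mathcal A$

The state space consists of $3r+1$ copies of $\mathcal H\otimes\mathbb R^q$, called *stages* and numbered cyclically from $0$. Its dimension is at most $2^{129r}$ for large $r$.

Let $\mathbf S_1$ act as $S_1\otimes I$ on every stage. For $i\ge2$, let $\mathbf S_i$ act as $S_i\otimes I$ on the stages $3l-2$, $1\le l\le r$, and as zero elsewhere. Define contractions $\Xi_i$ by listing their nonzero blocks, for $1\le l\le r$.

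- $\Xi_1$ maps stage $3l-3$ to $3l-2$, and stage $3l-2$ to $3l-1$, by the identity.
- $\Xi_2$ maps stage $3l-1$ to $3l$ by $(\iota\otimes I)\Theta_l(\iota^\top\otimes I)$, and stage $3r$ to $0$ by the identity.
- $\Xi_i=0$ for $i\ge3$.

Set
$$A_i=\mathbf S_i+\zeta\Xi_i-2\zeta I.$$
These matrices satisfy (9) when $\zeta\le1/6$.

Each $\Xi_i$ commutes with $\mathbf S_i$, so $e^{A_i/\zeta}=e^{-2}e^{\Xi_i}$. Since $\Xi_i^3=0$,
$$\Xi_i=-\tfrac32I+2e^2e^{A_i/\zeta}-\tfrac12e^4e^{2A_i/\zeta}.$$
The moduli of the coefficients sum to less than $64$, so $\Xi_i/64\in\mathcal K(\mathcal A)$. Put $\Psi_\gamma=e^{2\zeta T}\Phi_{\mathcal A}(\sigma_\gamma)$ and
$$X_\omega=2^{-19r}\,\Xi_2\,(\Xi_2\Xi_1\Psi_{\omega_r}\Xi_1)\cdots(\Xi_2\Xi_1\Psi_{\omega_1}\Xi_1).\tag{15}$$
For large $r$, we have $64^{3r+1}e^{2\epsilon r}\le2^{19r}$, and hence $X_\omega\in\mathcal K(\mathcal A)$.

Let $\jmath$ embed $\mathbb R^h\otimes\mathbb R^q$ in stage $0$ through $\iota\otimes I$. The leftmost factor of (15) is $\Xi_2^2$, whose range lies in that of $\jmath$. Thus $X_\omega\jmath=\jmath Y_\omega$ for some $Y_\omega$.

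Each $\Psi_\gamma$ is a transition matrix of the family $(\mathbf S_i+\zeta\Xi_i)$. Expand all of them by variation of constants in the perturbations $\zeta\Xi_i$. The terms of total order $j$ in $2^{19r}X_\omega$ have combined norm at most $(\epsilon r)^j/j!$, and they advance the stage by $3r+1+j$. They contribute to $Y_\omega$ only when $3r+1$ divides $j$. The term $j=0$ contributes exactly $Z_\omega$. Therefore
$$\|2^{19r}Y_\omega-Z_\omega\|_2\le\sum_{j>3r}\frac{(\epsilon r)^j}{j!}\le\epsilon^{3r}.$$

It follows that all singular values of $Y_\omega$ are at least $2^{-19r}(2^{-r}-\epsilon^{3r})\ge2^{-21r}$. By (14), for large $r$ and all unit $u,v$,
$$\big(\mathbb E|u^\top Y_\omega v|^p\big)^{1/p}\le2^{-19r}\big((\sqrt{2h}+1)2^{-26r}+\epsilon^{3r}\big)\le2^{-43r}.$$
This proves Lemma 3. ∎
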